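# A characterization of positive multivariate upcrossings indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all multivariate upcrossings indices of $d$-dimensional stationary sequences that satisfy the mixing condition $\Delta$ at normalized high levels and have positive marginal indices. They are given by a spectral formula involving a random path of bounded variation and $d$ random intervals. Each of them is attained by a strongly mixing sequence.

The weighted mean of the marginal indices, obtained by Viseu, Pereira, Martins and Ferreira under an asymptotic independence condition, is one member of this class. We give sharp bounds for the whole class and a necessary and sufficient form of the independence condition.

We also describe the deviations of the reciprocal index from its value under independence when only the first level varies. If the first two marginal indices are below one, a function with compact support in $(0,\infty)$ is such a deviation, up to a small positive factor, exactly when it is continuous and a one-sided integral of its second differences is finite.

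## 1 Introduction

Consider a stationary sequence $\mathbf X=\{(X_{n,1},\dots,X_{n,d})\}_{n\ge1}$ and levels $\mathbf u=\{\mathbf u_n\}$ with coordinates in $(-\infty,\infty]$. Write
$$A_{i,j}=\{X_{i,j}\le u_{n,j}<X_{i+1,j}\},\qquad A_i=\bigcup_{j=1}^dA_{i,j},\qquad S_{n,j}=\sum_{i=1}^n1_{A_{i,j}}\delta_{i/n},$$
and $\mathbf S_n=(S_{n,1},\dots,S_{n,d})$. We put $\mathbb R_+=[0,\infty)$ and denote Lebesgue measure by $|\cdot|$, the $\ell^1$ norm of a vector by $\|\cdot\|$, the integer part by $[\cdot]$, and the unit vectors by $e_j$. Operations on vectors are coordinatewise. Homogeneous means positively homogeneous of degree one.

For $\nu\in\mathbb R_+^d$, the symbol $\tilde{\mathbf u}^{(\nu)}$ stands for any levels with
$$nP(A_{1,j})\to\nu_j,\qquad P(X_{1,j}>u_{n,j})\to0,\qquad j=1,\dots,d.$$
The second requirement says that the levels are high.

**Definition 1.1.** We call $\mathbf X$ *admissible* if levels $\tilde{\mathbf u}^{(\nu)}$ exist for every $\nu$ and all of them satisfy condition $\Delta$ of Nandagopalan (1990). That is, $\gamma_{n,l_n}\to0$ for some positive integers $l_n=o(n)$. Here $\gamma_{n,l}$ is the supremum of $|P(B\cap B')-P(B)P(B')|$ over all $k$ and all events $B,B'$ generated by the $\{X_{i,j}\le u_{n,j}\}$ with $i\le k$ and with $k+l\le i\le n$, respectively.

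**Definition 1.2** (Viseu et al. (2010a)). The sequence has an upcrossings index, with *rates* $(\alpha,\lambda)$, if for every $\nu$ and all levels $\tilde{\mathbf u}^{(\nu)}$,
$$nP(A_1)\to\lambda(\nu),\qquad P(\mathbf S_n([0,1])=\mathbf 0)\to e^{-\alpha(\nu)}.$$
The index is $\eta(\nu)=\alpha(\nu)/\lambda(\nu)$, $\nu\ne0$.

The case $d=1$ is due to Ferreira (2006) and defines the marginal indices $\eta_j$. Thus $\lambda(e_j)=1$ and $\alpha(e_j)=\eta_j$.

Proposition 4.1 of Viseu et al. (2010a) computes the index from its margins:
$$\alpha(\nu)=\sum_j\eta_j\nu_j,\qquad\lambda(\nu)=\sum_j\nu_j,\qquad \eta(\nu)=\bar\eta(\nu):=\frac{\sum_j\eta_j\nu_j}{\sum_j\nu_j}.\tag{1.1}$$
It assumes the asymptotic independence condition $H$, namely
$$n\sum_{i=1}^{r_n}P(A_{1,j}\cap A_{i,j'})\to0,\qquad j\ne j',$$
with the block length $r_n$ of Section 2. The condition is printed there for $j<j'$ only, but Example 6.1 shows that both orders are needed. The later work on upcrossings indices known to us concerns univariate estimation (Sebastião et al. (2013), Martins and Sebastião (2015)).

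More is known about the multivariate extremal index. Smith and Weissman (1996) approximate it by indices of multivariate maxima of moving maxima. Martins and Ferreira (2005), Ehlert and Schlather (2008) and Ferreira and Ferreira (2020) give bounds. That index is a ratio of two convex functions, each with a spectral representation (de Haan (1984)). For regularly varying sequences, clusters are described by the tail process of Basrak and Segers (2009).

These results do not describe the upcrossings index. An upcrossing is not a monotone function of the level, so $\lambda$ need not be convex. Moreover, the mean number of exceedances of $\tilde{\mathbf u}^{(\nu)}$ may diverge.

In this paper we remove condition $H$ and find every index that can replace (1.1) when $\mathbf X$ is admissible and all $\eta_j$ are positive. We assume neither regular variation nor a positive extremal index.

Section 2 collects the facts about point processes that we need.

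Section 3 contains the main result, Proposition 3.1, a necessary and sufficient spectral representation in every dimension.

In Section 4 we derive the general form of (1.1), sharp bounds, and the exact conditions under which (1.1) holds.

In Section 5 we let $\nu_1$ vary and assume $\eta_1,\eta_2<1$. We obtain an explicit test for the compactly supported functions that, after multiplication by a small positive constant, equal $1/\eta-1/\bar\eta$.

Section 6 gives examples, including indices that fail to be Hölder continuous on every subinterval of a range of directions.

## 2 Upcrossing point processes

Let $\mathbf X$ be admissible. Given levels $\tilde{\mathbf u}^{(\nu)}$, take integers $k_n\to\infty$ with $k_nl_n/n\to0$ and $k_n\gamma_{n,l_n}\to0$, and put $r_n=[n/k_n]$. Any sufficiently slow sequence will do. Hence one sequence can serve finitely many choices of levels, and we may also require
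$$k_nP(X_{1,j}>u_{n,j})\to0,\qquad j=1,\dots,d.\tag{2.1}$$

Let $N=\sum_{i\le r_n}1_{A_i}$ and $N_j=\sum_{i\le r_n}1_{A_{i,j}}$. The probability of no upcrossing in at most $k_n$ disjoint intervals differs by $o(1)$ from the product of the separate probabilities (Viseu et al. (2010a), Lemma 2.1, following Hsing et al. (1988)). Since $k_nP(N>0)\le nP(A_1)$ is bounded, it follows that
$$-\log P(\mathbf S_n([0,s])=\mathbf 0)=s\,k_nP(N>0)+o(1),\qquad0<s\le1.\tag{2.2}$$
This also applies to subvectors, by setting the other levels equal to $\infty$. When the index exists,
$$k_nP(N>0)\to\alpha(\nu),\qquad k_nEN\to\lambda(\nu).\tag{2.3}$$

For $c\ge1$, the levels $\mathbf v_n=\mathbf u_{[n/c]}$ are of type $\tilde{\mathbf u}^{(c\nu)}$, and $\mathbf S^{\mathbf v}_n([0,1/c])=\mathbf S^{\mathbf u}_{[n/c]}([0,1])$. By (2.2),
$$\log P(\mathbf S^{\mathbf v}_n([0,1])=\mathbf 0)=c\log P(\mathbf S^{\mathbf u}_{[n/c]}([0,1])=\mathbf 0)+o(1).\tag{2.4}$$

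**Lemma 2.1.** *Let $\mathbf X$ be admissible.*

*(i) If the index exists, then $\alpha$ and $\lambda$ are homogeneous and continuous on $\mathbb R_+^d$.*

*(ii) If the $j$th margin has index $\eta_j>0$, and levels $u_{n,j},u'_{n,j}$ correspond to $\nu_j<\nu'_j$, then $u_{n,j}>u'_{n,j}$ for large $n$.*

**Proof.** (i) Homogeneity follows from the levels $\mathbf v$ and (2.4). Let $\nu^m\to\nu$, with corresponding levels $\mathbf u^m$. Let $m(n)$ increase through all positive integers so slowly that, for $\mathbf u_n^{m(n)}$, the errors in all the limits defining the levels and the rates tend to zero. These diagonal levels are of type $\tilde{\mathbf u}^{(\nu)}$. Therefore $\alpha(\nu^m)\to\alpha(\nu)$ and $\lambda(\nu^m)\to\lambda(\nu)$.

(ii) Outside $\{X_{1,j}>u_{n,j}\}$, there is an upcrossing at some $i\le n$ exactly when $\max_{i\le n+1}X_{i,j}>u_{n,j}$. Hence $P(\max_{i\le n+1}X_{i,j}\le u_{n,j})\to e^{-\eta_j\nu_j}$, and this limit is strictly decreasing in $\nu_j$. $\square$

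## 3 The class of multivariate upcrossings indices

For $a,b\in\mathbb R_+^d$ let
$$U_{a,b}(\nu)=\Big|\bigcup_j[\nu_ja_j,\nu_jb_j)\Big|,$$
where the $j$th interval is empty if $b_j\le a_j$.

A *path* is a right-continuous function $q:[0,1]\to\mathbb R_+^d$ of bounded variation with $q(0)=0$. Let $V(q_j)$ be the positive variation of $q_j$, and let $V^c(q_j)$ be that of its continuous part. Define
$$\alpha_q(\nu)=\max_j\nu_j\sup_sq_j(s),\qquad
\lambda_q(\nu)=\sum_j\nu_jV^c(q_j)+\sum_{0<s\le1}U_{q(s-),q(s)}(\nu).$$
Both functions are continuous and homogeneous, and $\lambda_q(e_j)=V(q_j)$. Multiplying $q$ by $c>0$ multiplies both by $c$. The *size* of a jump from $a$ to $b$ is $\|b-a\|$.

A *pattern* is a path that is a step function with finitely many jumps. We specify it by its list of values, starting from $0$. For $x\in(0,\infty]^d$, let $N_q(x)$ be the number of its jumps from $a$ to $b$ with $a_j\le x_j<b_j$ for some $j$. With $s/0=\infty$,
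$$\lambda_q(\nu)=\int_0^\infty N_q(s/\nu)\,ds,\qquad\alpha_q(\nu)=\int_0^\infty1_{\{N_q(s/\nu)>0\}}\,ds.\tag{3.1}$$

We identify homogeneous functions with their restrictions to $[0,1]^d$ and use two convex cones.

- $\mathcal C$ is the uniform closure of the finite sums of pairs $(\alpha_q,\lambda_q)$, where the $q$ are patterns.
- $\mathcal B$ consists of the functions $\nu\mapsto E|\bigcup_j\nu_jI_j|$, where the $I_j=[a_j,b_j)\subset\mathbb R_+$ are random intervals, possibly empty, with $E|I_j|<\infty$.

Members of $\mathcal B$ are continuous. Mixing distributions and rescaling the intervals shows that $\mathcal B$ is a convex cone containing all nonnegative linear forms. We shall often use the fact that a closed convex cone in a separable Banach space contains the expectation of each of its integrable random elements.

**Lemma 3.1.**

*(i) For $0\le a<b$, $R>0$ and a Borel set $G\subset\mathbb R_+$,*
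$$\int_0^R|[ta,tb)\cap G|\,dt\le R|G|(b-a)/b.$$

*(ii) Let $a_j\ge h>0$ for $j\in J$. Replacing $U_{a,b}$ by*
$$\sum_{j\in J}\nu_j(b_j-a_j)_++\Big|\bigcup_{j\notin J}[\nu_ja_j,\nu_jb_j)\Big|$$
*changes it by at most $\|b-a\|^2/h$ in $L^1([0,1]^d)$. We call this detaching the coordinates in $J$.*

*(iii) $\mathcal B$ is closed in $L^1([0,1]^d)$. In particular, $\lambda_q\in\mathcal B$ for every path $q$.*

**Proof.** (i) For fixed $s>0$, any two points of $\{t\in[0,R]:ta\le s<tb\}$ have ratio at least $a/b$. This set therefore has measure at most $R(1-a/b)$. Integrate over $s\in G$.

(ii) The change is nonnegative. It is at most the sum, over $j\in J$, of the measure of the intersection of the $j$th interval with the union of the others. That union has measure at most $\|b-a\|$. Integrate the $j$th term first in $\nu_j$ and use (i).

(iii) On the compact space $\Sigma=[0,\infty]^d\times\{l\in\mathbb R_+^d:\|l\|=1\}$ put
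$$\Phi_{a,l}(\nu)=\sum_{j:\,a_j=\infty}\nu_jl_j+\Big|\bigcup_{j:\,a_j<\infty}\nu_j[a_j,a_j+l_j)\Big|.$$
The map $(a,l)\mapsto\Phi_{a,l}$ is continuous into $L^1$. Indeed, along a convergent sequence, (ii) allows us to detach the coordinates with $a_j\to\infty$, and the remaining endpoints converge.

By scaling, $\mathcal B$ is the set of integrals $\int\Phi\,d\sigma$ with $\sigma$ a finite measure on $\Sigma$. Since $\|\Phi_{a,l}\|_1\ge1/(2d)$, the measures representing an $L^1$-convergent sequence have bounded mass. Any of their weak limit points represents the limit. $\square$

The next lemma describes what a sequence of patterns can lose in the limit. Let $q$ be a nonzero pattern whose jump sizes sum to $W$. We put it in *standard position* by cutting $[0,1]$ into consecutive intervals with lengths proportional to the jump sizes, and placing each jump at the midpoint of its interval. This leaves $\alpha_q$ and $\lambda_q$ unchanged. We count $0$ and $1$ as cut points, so every value of $q$ is taken at a cut point. For every cut point $\tau$,
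$$\text{the variation of $q$ between $\tau$ and $s$ is at most }2W|s-\tau|.\tag{3.2}$$

**Lemma 3.2.** *Let $q_m$ be patterns in standard position with total variations $W_m\to W\in(0,\infty)$. Suppose that $q_m$ converges in $L^1([0,1])$. Then the limit is represented by a path $q$ that is continuous at $1$, and*
$$\alpha_{q_m}\to\alpha_q,\qquad\operatorname{dist}_{L^1}(\lambda_{q_m}-\lambda_q,\mathcal B)\to0.$$

**Proof.** It suffices to argue along further subsequences of any subsequence. By Helly's theorem we may assume pointwise convergence to a function of bounded variation. By (3.2), that function is continuous at $0$ and $1$. Its right-continuous version $q$ is a path, and $q_m\to q$ outside a countable subset of $(0,1)$.

This gives $\liminf_m\max q_{m,j}\ge\sup q_j$. Conversely, $\max q_{m,j}$ is attained at a cut point $\tau_m$, and we may assume $\tau_m\to\tau$. By (3.2),
$$q_j(s)\ge\limsup_m\max q_{m,j}-2W|s-\tau|\quad\text{for almost every }s.$$
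Hence $\alpha_{q_m}\to\alpha_q$.

Fix $0<\epsilon<h$, where $\epsilon$ is not the size of a jump of $q$. Call a jump *large* if its size exceeds $\epsilon$, and *small* otherwise. We claim that the large jumps of $q_m$ converge to those of $q$.

Their number is bounded, so we may assume that it is constant and that their times and endpoints converge. The pattern $q_m$ is constant for a time $\epsilon/(2W_m)$ on both sides of each large jump. The limits are therefore distinct large jumps of $q$.

Now let $q$ have a large jump at $s$. Choose points of convergence $s'<s<s''$, arbitrarily close to $s$, with
$$\|q(s'')-q(s')\|>\epsilon>2W(s''-s').$$
For large $m$, (3.2) shows that $[s',s'']$ contains no cut point of $q_m$. It thus contains exactly one jump, and that jump is large. This proves the claim.

In each small jump of $q_m$, from $a$ to $b$, detach the coordinates with $a_j\ge h$. Up to an $L^1$ error of at most $\epsilon W_m/h$, the function $\lambda_{q_m}$ becomes
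$$\sum_{\text{large jumps}}U_{a,b}+\sum_j\nu_jD_{m,j}+g_m,\qquad g_m\in\mathcal B.$$
Here $D_{m,j}$ is the sum of $(b_j-a_j)_+$ over the small jumps with $a_j\ge h$. A small jump with $a_j<h$ does not change $q_{m,j}\vee2h$, so
$$D_{m,j}\ge V(q_{m,j}\vee2h)-\sum_{\text{large jumps}}(b_j-a_j)_+.$$
The claim and the lower semicontinuity of $V$ give
$$\liminf_mD_{m,j}\ge V^c(q_j)-\{V(q_j)-V(q_j\vee2h)\}.$$
Consequently the upper limit of the distance in the statement is at most
$$\frac{\epsilon W}h+\sum_{\text{small jumps of }q}\|b-a\|+\sum_j\{V(q_j)-V(q_j\vee2h)\}.$$
Let $\epsilon\to0$ and then $h\to0$. The last sum tends to zero, again by lower semicontinuity. $\square$

We can now prove the main result. Statement (iii) is a counterpart for upcrossings of the approximation of Smith and Weissman (1996). The use of regenerative sequences with rare, very long clusters goes back to Smith (1988).

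**Proposition 3.1.** *Let $\alpha,\lambda$ be real functions on $\mathbb R_+^d$ with $\lambda(e_j)=1$ and $\alpha(e_j)=\eta_j>0$ for all $j$. The following are equivalent.*

*(i) Some admissible sequence has an upcrossings index with rates $(\alpha,\lambda)$.*

*(ii) Some strongly mixing admissible sequence has these rates.*

*(iii) The functions are homogeneous and $(\alpha,\lambda)\in\mathcal C$.*

*(iv) There are a random path $Q$ and random intervals $I_1,\dots,I_d$ such that*
$$\alpha(\nu)=E\alpha_Q(\nu),\qquad\lambda(\nu)=E\lambda_Q(\nu)+E\Big|\bigcup_j\nu_jI_j\Big|.$$

*Hence the indices of admissible sequences with marginal indices $\eta_j>0$ are exactly the functions*
$$\eta(\nu)=\frac{E\max_j\nu_j\sup_sQ_j(s)}{E\lambda_Q(\nu)+E|\bigcup_j\nu_jI_j|},$$
*where $E\sup_sQ_j(s)=\eta_j$ and $EV(Q_j)+E|I_j|=1$ for all $j$.*

**Proof.** Clearly (ii) implies (i).

**(i) implies (iii).** Homogeneity holds by Lemma 2.1. Fix an integer $L\ge2$. For $p=1,\dots,L$, choose marginal levels $u^{(p)}_{n,j}$ corresponding to $\nu_j=p$, and put $u^{(0)}_{n,j}=\infty$. For large $n$ they decrease in $p$, by Lemma 2.1. Choose one sequence $k_n$, satisfying (2.1), for all $(L+1)^d$ combinations of these levels. Put
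$$Z_{i,j}=\max\{1/p:1\le p\le L,\ X_{i,j}>u^{(p)}_{n,j}\},\qquad\max\emptyset=0,$$
and consider the random pattern $Z=(0,Z_1,\dots,Z_{r_n+1})$.

Let $\nu\in[0,1]^d$. For all but finitely many $s>0$, the inequality $Z_{i,j}>s/\nu_j$ says that $X_{i,j}$ exceeds the level with $p=L\wedge[\nu_j/s]$. So $N_Z(s/\nu)$ equals the block count $N$ for the levels indexed by $L\wedge[\nu/s]$, apart from a possible contribution of $1$ from the step $0\to Z_1$. By (2.1), that contribution has probability $o(1/k_n)$.

Only finitely many combinations of levels occur. Hence (2.3) and (3.1) give
$$k_nE\lambda_Z(\nu)\to\int_0^1\lambda(L\wedge[\nu/s])\,ds,\qquad
k_nE\alpha_Z(\nu)\to\int_0^1\alpha(L\wedge[\nu/s])\,ds,$$
uniformly on $[0,1]^d$. The pair of limits therefore belongs to $\mathcal C$.

In either integral, the range $s<1/L$ contributes at most $d$. By homogeneity, the rest of the first integral is
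$$\int_{1/L}^1\lambda(s[\nu/s])\,\frac{ds}s=\lambda(\nu)\log L+o(\log L).$$
The error is uniform in $\nu$, because $\lambda$ is uniformly continuous on $[0,1]^d$ and $\|s[\nu/s]-\nu\|\le d\cdot s$. The same holds for $\alpha$. Divide by $\log L$ and let $L\to\infty$.

**(iii) implies (ii).** Take finite families $F_m$ of patterns with
$$(\alpha_m,\lambda_m):=\sum_{q\in F_m}(\alpha_q,\lambda_q)\to(\alpha,\lambda)\tag{3.3}$$
locally uniformly. Let $K_m\ge1$ bound both the total length of the lists in $F_m$ and all their coordinates. Put $\epsilon_m=2^{-m-1}K_m^{-3}$.

Choose compactly supported functions $w_m:(0,\infty)\to[0,1]$, $m\ge1$, such that $\sum_mw_m(r)=1$ for large $r$, and
$$w_m(r)=0\ \text{ for }r\le1/\epsilon_m,\qquad|w_m(r)-w_m(r')|\le\epsilon_m|\log(r/r')|.$$
A piecewise linear partition of unity in $\log r$, on a sufficiently sparse grid, has these properties.

Define a random *cycle* to be the list $rq$, for $q\in F_m$, with probability $w_m(r)r^{-2}dr$. The total mass so assigned is at most $\sum_mK_m\epsilon_m\le1/2$. With the remaining probability, the cycle is the single entry $0$. The cycle length is aperiodic and has finite mean $\mu$.

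Let $\mathbf X$ be the stationary version of a concatenation of independent cycles. It is a function of the remaining part of the current cycle, which is an aperiodic positive Harris chain. Thus $\mathbf X$ is strongly mixing (see Bradley (2005), Section 3). Since cycles start at $0$, no positive level is upcrossed between two cycles.

Let $\rho\to\infty$ and $x\to\nu$ in $\mathbb R_+^d$, with all $x_j\le M$ for some $M\ge1$. Let $N^*$ be the number of times in one cycle at which some coordinate upcrosses its level $\rho/x_j$. The substitution $s=\rho/r$ gives
$$\rho EN^*=\sum_m\sum_{q\in F_m}\int_0^{MK_m}N_q(s/x)\,w_m(\rho/s)\,ds.$$
Replacing $w_m(\rho/s)$ by $w_m(\rho)$ changes the $m$th term by at most
$$K_m\epsilon_m\int_0^{MK_m}|\log s|\,ds\le K_m\epsilon_m(MK_m)^2=M^22^{-m-1}.$$
For fixed $m$, the change is zero once $\rho$ is large. By dominated convergence, (3.1) and (3.3),
$$\rho EN^*=\sum_mw_m(\rho)\lambda_m(x)+o(1)\to\lambda(\nu).$$
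The same argument with $1_{\{N_q>0\}}$ gives $\rho P(N^*>0)\to\alpha(\nu)$.

By the cycle formula, $P(A_1)=EN^*/\mu$. Taking $x=e_j$ gives
$$P(X_{1,j}\le u<X_{2,j})\sim\frac1{\mu u},\qquad u\to\infty.$$
So the margins are unbounded, and the levels $\tilde{\mathbf u}^{(\nu)}$ are exactly those that eventually have the form $n/(\mu x_n)$ with $x_n\to\nu$. Thus $\mathbf X$ is admissible and $nP(A_1)\to\lambda(\nu)$.

For each $\delta>0$, the number of cycles completed by time $n$ lies between $(1-\delta)n/\mu$ and $(1+\delta)n/\mu$ with probability tending to one. The initial incomplete cycle has a finite maximum. By independence of the cycles, all limit points of $P(\mathbf S_n([0,1])=\mathbf 0)$ lie between $e^{-(1+\delta)\alpha(\nu)}$ and $e^{-(1-\delta)\alpha(\nu)}$. Let $\delta\to0$.

**(iii) implies (iv).** Start from (3.3), with nonzero patterns. Write $M(q)=\sum_j\sup q_j$ and
$$c_m=\sum_{q\in F_m}M(q)=\sum_j\alpha_m(e_j)\to\sum_j\eta_j>0.$$
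Let $Q_m$ equal $c_mq/M(q)$, in standard position, with probability $M(q)/c_m$. Then $(\alpha_m,\lambda_m)=E(\alpha_{Q_m},\lambda_{Q_m})$. The total variation $W_m$ of $Q_m$ satisfies
$$W_m\ge c_m,\qquad EW_m\le2\sum_j\lambda_m(e_j)\to2d.$$

By Helly's theorem, the laws of $(Q_m,W_m)$ are tight in $L^1([0,1];\mathbb R^d)\times\mathbb R$. Pass to a subsequence and use Skorokhod's representation, so that $(Q_m,W_m)\to(Q,W)$ almost surely. Then $W>0$, and $EW<\infty$ by Fatou's lemma. Lemma 3.2 applies almost surely. Since $M(Q_m)=c_m$, bounded convergence gives $\alpha=E\alpha_Q$.

Because $\lambda_{Q_m}\in\mathcal B$, we have $\operatorname{dist}(\lambda_{Q_m}-\lambda_Q,\mathcal B)\le\|\lambda_Q\|_1\le W$. The distance to a convex set is a convex function. By Jensen's inequality and dominated convergence,
$$\operatorname{dist}(\lambda_m-E\lambda_Q,\mathcal B)\le E\operatorname{dist}(\lambda_{Q_m}-\lambda_Q,\mathcal B)\to0.$$
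By Lemma 3.1(iii), $\lambda-E\lambda_Q$ agrees almost everywhere on $[0,1]^d$ with a member of $\mathcal B$. By continuity and homogeneity, they agree everywhere.

**(iv) implies (iii).** For $a\le b$, consider the pattern $m^{-1}(0,a,b,\dots,a,b)$ with $m$ copies of $(a,b)$. Its pair of functions tends uniformly to $(0,U_{a,b})$. Hence $(0,g)\in\mathcal C$ for every $g\in\mathcal B$.

Now fix a path $q$ and $\epsilon>0$. Choose a finite set $\mathcal T\subset(0,1]$ on which each $q_j$ comes within $\epsilon$ of its supremum, and outside which the jump sizes sum to at most $\epsilon$. List $0$ and then the values $q(s-),q(s)$, $s\in\mathcal T$, in order. Keep the steps $q(s-)\to q(s)$. Replace each other step by $d$ steps that change one coordinate at a time.

The resulting pattern $q'$ has $V(q'_j)\le V(q_j)$, and on $[0,1]^d$,
$$|\alpha_{q'}-\alpha_q|\le\epsilon,\qquad0\le\lambda_{q'}+\sum_j\nu_j\{V(q_j)-V(q'_j)\}-\lambda_q\le\epsilon.$$
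Indeed, the last expression is the sum of $\sum_j\nu_j(b_j-a_j)_+-U_{a,b}$ over the jumps outside $\mathcal T$. The added linear form is in $\mathcal B$, so $(\alpha_q,\lambda_q)\in\mathcal C$.

Finally, $\alpha_Q$ and $\lambda_Q$ are bounded on $[0,1]^d$ by $\sum_jV(Q_j)$, which has mean at most $d$. We may therefore take expectations. $\square$

The path $Q$ plays the role of the shape of a cluster. The intervals account for clusters so rare and so long that they affect the mean number of upcrossings but not the probability of seeing none.

## 4 The multivariate index and the univariate indices

The next result is the form that (1.1) takes without condition $H$.

**Proposition 4.1.** *Let $\eta_1,\dots,\eta_d\in(0,1]$.*

*(i) If an admissible sequence has an upcrossings index with these margins, then*
$$\alpha(\nu)=E\max_j\eta_j\nu_jY_j,\qquad\lambda(\nu)=E\Big|\bigcup_j\nu_jI_j\Big|$$
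*for some random variables $Y_j\ge0$ and random intervals $I_j$ with $EY_j=E|I_j|=1$.*

*(ii) For any $\alpha$ of this form and any $g\in\mathcal B$ with $g(e_j)=1-\eta_j$, some strongly mixing admissible sequence has rates $(\alpha,\sum_j\eta_j\nu_j+g)$.*

*(iii) In the situation of (i),*
$$\frac{\max_j\eta_j\nu_j}{\sum_j\nu_j}\le\eta(\nu)\le\frac{\sum_j\eta_j\nu_j}{\sum_j\eta_j\nu_j+\max_j(1-\eta_j)\nu_j}.\tag{4.1}$$
*Each bound is attained by one sequence for all $\nu$ at once. For a given $\nu$, every intermediate value is attained.*

**Proof.** (i) In Proposition 3.1(iv), put $Y_j=\sup Q_j/\eta_j$ and note that $E\lambda_Q\in\mathcal B$.

(ii) Let $Q$ raise the coordinates, one at a time, from $0$ to $\eta_jY_j$, and apply Proposition 3.1.

(iii) By (i), $\max_j\eta_j\nu_j\le\alpha\le\sum_j\eta_j\nu_j$ and $\lambda\le\sum_j\nu_j$. Also, by (2.3),
$$\lambda-\alpha=\lim k_nE(N-1)_+\ge\lim k_nE(N_j-1)_+=(1-\eta_j)\nu_j.$$
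These inequalities give (4.1).

For the lower bound, use (ii) with $Y_j=1$ and $g=\sum_j(1-\eta_j)\nu_j$. For the upper bound, take $Y=d\,e_J$ with $J$ uniform on $\{1,\dots,d\}$, and $g=\max_j(1-\eta_j)\nu_j$. Convex combinations of these two pairs of rates give the intermediate values. $\square$

The inequalities used for (4.1) are the analogues of those of Martins and Ferreira (2005) and Ehlert and Schlather (2008) for the extremal index.

We next give the exact conditions for (1.1). Here marginal indices equal to zero are allowed. Checking independence of maxima at a single level, as in (a), is a familiar idea; see Viseu et al. (2010b).

**Proposition 4.2.** *Let $\mathbf X$ be admissible with marginal indices $\eta_j\in[0,1]$. It has an upcrossings index with the rates in (1.1) if and only if, for every pair $j\ne j'$,*

*(a) $k_nP(N_j>0,N_{j'}>0)\to0$ for one choice of $k_n$ and of levels with $\nu_j\nu_{j'}>0$, and*

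*(b) $nP(A_{1,j}\cap A_{1,j'})\to0$ for all levels $\tilde{\mathbf u}^{(\nu)}$.*

**Proof.** By Bonferroni's inequalities, and by setting the other levels equal to $\infty$ for the converse, (b) for all pairs is equivalent to $\lambda(\nu)=\sum_j\nu_j$.

By (2.2), the quantity in (a) equals
$$\eta_j\nu_j+\eta_{j'}\nu_{j'}+\log P\big(S_{n,j}([0,1])=S_{n,j'}([0,1])=0\big)+o(1).$$
Thus (a) is necessary and does not depend on $k_n$. By (2.4), it passes from $\mathbf u_n$ to $\mathbf v_n=\mathbf u_{[n/c]}$ for every $c\ge1$.

We show that it then holds for arbitrary levels $\mathbf u'$ of type $\tilde{\mathbf u}^{(\nu')}$. This is immediate if $\eta_j\eta_{j'}=0$. Otherwise, for large $c$, Lemma 2.1 places $\mathbf v_n$ eventually below $\mathbf u'_n$ in coordinates $j$ and $j'$. An upcrossing of $u'_{n,j}$ in the block then implies one of $v_{n,j}$, unless $X_{1,j}>v_{n,j}$, and likewise for $j'$. With $k_n$ satisfying (2.1), this gives (a) for $\mathbf u'$. Bonferroni's inequalities now yield $k_nP(N>0)\to\sum_j\eta_j\nu'_j$. $\square$

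Condition $H$ implies (b), which is its first term, and (a), because $P(N_j>0,N_{j'}>0)\le EN_jN_{j'}$. Example 6.2 shows that $H$ is strictly stronger.

## 5 Oscillation of the index

Let $d\ge2$, fix $\nu_3,\dots,\nu_d\ge0$, and put $\nu(t)=(t,1,\nu_3,\dots,\nu_d)$ for $t\ge0$. When $d=2$, this half-line determines the whole index. We study $1/\eta(\nu(t))$, which by (2.3) is the limiting mean cluster size.

For a continuous function $f$ on $\mathbb R$, let $D_hf(t)=f(t+h)+f(t-h)-2f(t)$ and
$$\omega_f(\delta)=\int_{\mathbb R}\sup_{0\le h\le\delta}D_hf(t)\,dt,\qquad\mathcal J(f)=\int_0^1\frac{\omega_f(\delta)}{\delta^2}\,d\delta.$$
There is no absolute value in this definition. Both quantities are nonnegative and sublinear in $f$.

The function $\omega_f$ is a one-sided relative of the averaged moduli of Sendov and Popov (1988). Sums of bumps with absolutely summable signed heights are known to describe the Besov space $B^1_{1,1}$ (Meyer (1992)). Lemma 5.1 treats nonnegative heights, for which Example 6.4 shows that the sign matters.

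We need three elementary facts. First, if $f$ has compact support, then $\int D_hf=0$, so
$$\|D_hf\|_1\le2\omega_f(h).\tag{5.1}$$

Second, if $f''$ is a finite measure with total variation $\|f''\|$, then $D_hf(t)=\int(h-|s-t|)_+f''(ds)$. Hence
$$\int\sup_{0\le h\le\delta}|D_hf(t)|\,dt\le\delta^2\|f''\|.\tag{5.2}$$

Third, let $\beta\ge0$ be continuous, with support in $[0,R]$ and $\|\beta''\|<\infty$. Let $g$ be continuous and locally of bounded variation. Then, for $\delta\le1$,
$$\omega_{\beta g}(\delta)\le\|\beta\|_\infty\int_0^R\sup_{0\le h\le\delta}D_hg(t)\,dt+O(\delta^2).\tag{5.3}$$
To see this, write
$$D_h(\beta g)(t)=\beta(t)D_hg(t)+g(t)D_h\beta(t)+\sum_\pm\{\beta(t\pm h)-\beta(t)\}\{g(t\pm h)-g(t)\}.$$
The second term is handled by (5.2). The last is at most a constant times $\delta$ times the variation of $g$ on $[t-\delta,t+\delta]$. Its integral over $[-1,R+1]$ is therefore $O(\delta^2)$.

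For $x>0$ and $\rho>1$, the *hat* $T_{x,\rho}$ is the continuous function that equals $1$ at $x$, vanishes outside $[x/\rho,x\rho]$, and is linear on each side of $x$ in that interval. For $t\ge0$,
$$T_{x,\rho}(t)=|tI\cap I'|,\qquad\text{where }I'=(\rho-1)^{-1}[1,\rho),\quad I=I'/x.\tag{5.4}$$
The lengths $|I|=1/x$ and $|I'|=1$ do not depend on the width of the hat.

**Lemma 5.1.** *Let $g\ge0$ be continuous, with support in $[1/R,R]$ and $\mathcal J(-g)<\infty$. Then $g=\sum_ih_iT_{x_i,\rho_i}$, where $x_i\in[1/R,R]$, $h_i\ge0$ and $\sum_ih_i<\infty$.*

**Proof.** Write $\omega=\omega_{-g}$. Constants $C$ depend only on $R$. We first show that for $0<\delta\le1$ there is a continuous function $v$, linear on the cells of the grid $\{e^{i\delta}:i\in\mathbb Z\}$, with
$$0\le v\le g,\qquad\|g-v\|_1\le C\omega(2\delta).\tag{5.5}$$
This step does not use the finiteness of $\mathcal J(-g)$.

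Put $\psi=\sup_{0\le h\le\delta}(-D_hg)$ and $K_\delta(z)=\delta^{-2}(\delta-|z|)_+$. For $|z|\le\delta$,
$$g(t)\ge2g(t+z)-g(t+2z)-\psi(t+z).$$
Integrating against $K_\delta$ gives
$$g\ge F:=2g*K_\delta-g*K_{2\delta}-\psi*K_\delta,\qquad\int(g-F)=\omega(\delta).$$
Since $(\phi*K_\delta)''=\delta^{-2}D_\delta\phi$, inequality (5.1) yields $\delta^2\|F''\|\le9\omega(2\delta)$.

Let $w=F_+$. Then $0\le w\le g$ and $\|g-w\|_1\le\omega(\delta)$. Write $F=\phi_1-\phi_2$ with $\phi_1,\phi_2$ convex and $\phi_2''=(F'')_-$. The function $w+\phi_2=\phi_1\vee\phi_2$ is convex, so $w''\ge-(F'')_-$. Both $w''$ and $F''$ have total mass zero. Therefore $\|w''\|\le\|F''\|$.

For a cell $J$ with interior $J^\circ$, put $z_J=|J|\cdot|w''|(J^\circ)$. At relative position $\theta\in[0,1]$ in $J$, the function $w$ differs from its linear interpolant by at most $z_J\theta(1-\theta)$. At a node $x$ between cells $J$ and $J'$, set
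$$v(x)=(w(x)-z_J-z_{J'})_+.$$
Interpolate linearly, and put $v=0$ on $(-\infty,0]$.

If $v$ vanishes at both ends of $J$, then $v=0\le w$ on $J$. Otherwise one endpoint value has been lowered by at least $z_J$. Then $v$ lies at least $z_J\min(\theta,1-\theta)$ below the interpolant, and again $v\le w$.

Moreover, $w-v\le2z_J+z_{J^-}+z_{J^+}$ on $J$, where $J^\pm$ are the neighbouring cells. Only cells meeting $[1/R,R]$ contribute, and they have length at most $2R\delta$. So $\|w-v\|_1\le C\delta^2\|w''\|$, which proves (5.5).

We now iterate. Let $\delta_k=M^{-k}$, where the integer $M\ge2$ will be chosen below. The corresponding grids are nested. Put $g_0=g$. Obtain $v_{k+1}$ by applying (5.5) to $g_k$ and $\delta_{k+1}$, and put $g_{k+1}=g_k-v_{k+1}\ge0$.

The function $p_k=g-g_k$ is piecewise linear, with kinks at least $\delta_k/R$ apart. For $h=\delta_k/(2R)$, (5.1) gives
$$h^2\|p_k''\|=\|D_hp_k\|_1\le2\omega(\delta_k)+4\|g_k\|_1.$$
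By (5.2), $\omega_{-g_k}(\delta)\le\omega(\delta)+\delta^2\|p_k''\|$. Hence (5.5) yields
$$\|g_{k+1}\|_1\le C\omega(\delta_k)+CM^{-2}\|g_k\|_1.$$
Fix $M\ge2C$ and put $y_k=\|g_k\|_1/\delta_k$. Then
$$y_{k+1}\le CM\omega(\delta_k)/\delta_k+y_k/2.$$
Since $\omega$ is nondecreasing and $\mathcal J(-g)<\infty$, we have $\sum_k\omega(\delta_k)/\delta_k<\infty$. Thus $\sum_ky_k<\infty$, and $g=\sum_kv_k$ in $L^1$.

Each $v_k$ is a nonnegative combination of hats with $\rho=e^{\delta_k}$ and peaks in $[1/R,R]$. Each of these hats has integral at least $\delta_k/(2R)$. The coefficients therefore sum to at most $2R\|v_k\|_1/\delta_k\le2RMy_{k-1}$. So the full series has summable heights and converges uniformly, necessarily to $g$. $\square$

**Proposition 5.1.**

*(i) Let an admissible sequence have an upcrossings index $\eta$ with positive margins. Then $\mathcal J\big(\chi/\eta(\nu(\cdot))\big)<\infty$ for every nonnegative $C^2$ function $\chi$ with compact support in $(0,\infty)$.*

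*(ii) Fix $\eta_1,\eta_2\in(0,1)$ and $\eta_3,\dots,\eta_d\in(0,1]$. Let $f:\mathbb R\to\mathbb R$ have compact support in $(0,\infty)$. There exist $\epsilon>0$ and an admissible sequence with these marginal indices whose index satisfies*
$$\frac1{\eta(\nu(t))}=\frac1{\bar\eta(\nu(t))}+\epsilon f(t),\qquad t\ge0,\tag{5.6}$$
*if and only if $f$ is continuous and $\mathcal J(f)<\infty$. In that case every sufficiently small $\epsilon>0$ is possible, with a strongly mixing sequence.*

**Proof.** (i) By Proposition 4.1(i),
$$\lambda(\nu(t))=t+\lambda(\nu(0))-c(t),\qquad c(t)=E|tI_1\cap G|,$$
where $G$ is a disjoint union of at most $d-1$ intervals and $E|G|<\infty$. Put $c(t)=0$ for $t<0$.

Consider nonempty intervals $[a,b)$ and $[a',b')$ in $\mathbb R_+$, of lengths $l$ and $l'$. Their contribution to $c$ is $\phi_+$, where
$$\phi(t)=\min(tb,b')-\max(ta,a').$$
The function $\phi$ is concave with $\|\phi''\|\le2b$. Hence $\phi_+$ is unimodal, with total variation at most $2l'$. Taking expectations shows that $c$ has bounded variation.

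Since $\phi_+-\phi$ is convex, $-D_h\phi_+\le-D_h\phi$. Also $-D_h\phi_+\le2\phi_+$. By (5.2) and Lemma 3.1(i),
$$\int_0^R\sup_{0\le h\le\delta}(-D_h\phi_+)\,dt\le\min\{2b\delta^2,\ 2Rll'/b\}.$$
The integral of the right side against $\delta^{-2}d\delta$ over $(0,\infty)$ is $4\sqrt{Rll'}\le2(Rl+l')$. This bound involves only the lengths. Summing over the components of $G$ and taking expectations gives
$$\int_0^1\int_0^R\sup_{0\le h\le\delta}(-D_hc)\,dt\,\frac{d\delta}{\delta^2}<\infty.$$
The function $\alpha(\nu(t))$ is positive and convex, so $\beta=\chi/\alpha(\nu(\cdot))$ has $\|\beta''\|<\infty$. Apply (5.3) with $g(t)=t+\lambda(\nu(0))-c(t)$.

(ii) For necessity, continuity follows from Lemma 2.1. Take $\chi=1$ on the support of $f$. Then $\epsilon f=\chi/\eta-\chi/\bar\eta$ along the half-line, and (i) and (5.2) give $\mathcal J(f)<\infty$.

For sufficiency, say that a function $c$ on $\mathbb R_+$ has *cost at most $z$* if $c(t)=E|tI\cap I'|$ for random intervals with $E|I|\le z$ and $E|I'|\le z$. By mixing and rescaling, cost is sublinear. By (5.4), the functions in Lemma 5.1 have finite cost.

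Every bounded concave $C^2$ function $c$ on $\mathbb R_+$ with $c(0)=0$ also has finite cost, with intervals starting at $0$. Indeed,
$$c(t)=\int_0^\infty\min(t,r)\,(-c''(r))\,dr,\qquad\int_0^\infty(1+r)(-c''(r))\,dr=c'(0)+c(\infty)<\infty.$$

Let $\bar\alpha(t)$ and $\bar\lambda(t)$ be the two linear rates in (1.1), evaluated at $\nu(t)$. The functions $t/\bar\alpha(t)$ and $t/\bar\lambda(t)$ are bounded and have strictly negative second derivatives. For small $\kappa>0$ we thus have
$$\kappa t/\bar\lambda(t)=E\min(tY,Y'),\qquad Y,Y'\ge0,\quad EY<\eta_1,\quad EY'<\eta_2,$$
and $c_0(t):=\kappa t/\bar\alpha(t)$ has cost less than $z_0:=\min(1-\eta_1,1-\eta_2)$. Put
$$\alpha(\nu)=\sum_j\eta_j\nu_j-E\min(\nu_1Y,\nu_2Y').$$
This is $E\max(\nu_1Y,\nu_2Y')$ plus a nonnegative linear form, so it has the form required in Proposition 4.1. Along the half-line it equals $\alpha^*(t)=\bar\alpha(t)-\kappa t/\bar\lambda(t)$, which is smooth and positive.

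Define $c_\epsilon=c_0-\epsilon\alpha^*f$. We show that $c_\epsilon$ has cost less than $z_0$ for small $\epsilon>0$.

Choose a $C^2$ function $\chi\ge0$ with compact support in $(0,\infty)$, positive on the support of $f$, and so small in $C^2$ that $c_0-\chi$ is concave. For small $\epsilon$, Lemma 5.1 applies to $\chi-\epsilon f$ and shows that $f$ has bounded variation. Then (5.3) gives $\mathcal J(\alpha^*f)<\infty$. So Lemma 5.1 also applies to $\chi-\epsilon_0\alpha^*f$ for some $\epsilon_0>0$. Hence
$$c_{\epsilon_0}=(c_0-\chi)+(\chi-\epsilon_0\alpha^*f)$$
has finite cost. It follows that $c_\epsilon=(1-\epsilon/\epsilon_0)c_0+(\epsilon/\epsilon_0)c_{\epsilon_0}$ has cost less than $z_0$ for all small $\epsilon>0$.

Take intervals $I,I'$ that represent $c_\epsilon$ within this cost, and put
$$g(\nu)=\sum_j(1-\eta_j)\nu_j-E|\nu_1I\cap\nu_2I'|.$$
This is $E|\nu_1I\cup\nu_2I'|$ plus a nonnegative linear form, so $g\in\mathcal B$. Proposition 4.1(ii) gives a strongly mixing sequence with the rate $\alpha$ above and with
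$$\lambda(\nu(t))=\bar\lambda(t)-c_\epsilon(t)=\alpha^*(t)\left\{\frac{\bar\lambda(t)}{\bar\alpha(t)}+\epsilon f(t)\right\}.$$
This is (5.6). $\square$

For $d=2$ and $f=0$, the construction gives $\eta\equiv\bar\eta$ although both conditions of Proposition 4.2 fail. So for any $\eta_1,\eta_2\in(0,1)$, the identity $\eta\equiv\bar\eta$ alone does not imply asymptotic independence.

## 6 Examples

**Example 6.1.** We revisit Example 6.1 of Viseu et al. (2010a). Let the $Y_n$ be independent and uniform on $[0,1]$, and put
$$X_{n,1}=\max(Y_n,Y_{n-2},Y_{n-3}),\qquad X_{n,2}=Y_{n+1}.$$
The levels satisfy $n(1-u_{n,1})\to\nu_1/2$ and $n(1-u_{n,2})\to\nu_2$ when $\nu_1,\nu_2>0$.

The event $A_{1,1}$ requires a high value of $Y_0$ or $Y_2$, while $A_{i,2}$ requires a high value of $Y_{i+2}$. Thus $P(A_{1,1}\cap A_{i,2})=O(n^{-2})$ uniformly in $i\ge1$. So $H$ holds for the order $(1,2)$, and $\lambda=\nu_1+\nu_2$.

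However, both marginal maxima equal $\max_{i\le n}Y_i$ with probability tending to one. Therefore
$$\eta(\nu)=\frac{\max(\nu_1/2,\nu_2)}{\nu_1+\nu_2}.$$
This is the lower bound in (4.1), and it corrects the value $\bar\eta$ reported in that example.

**Example 6.2.** Let $P(R>r)=1/r$ for $r\ge1$, and put $m=\lceil R\rceil$. Given $R$, let a cycle be

- $(0,Re_1)$ or $(0,Re_2)$, each with probability $1/3$;
- $0$ followed by $m$ copies of $(Re_1,Re_2)$, with probability $1/(3m)$;
- the single entry $0$ otherwise.

Form the stationary concatenation of independent cycles. In one cycle, each coordinate upcrosses $u\ge1$ on average $2/(3u)$ times. It does so at least once with probability $(1+o(1))/(3u)$. Both coordinates exceed $u$ in the same cycle with probability $O(u^{-2})$, and simultaneous upcrossings never occur.

Hence (1.1) holds with $\eta_1=\eta_2=1/2$. Yet $nP(A_{1,1}\cap A_{2,2})\to\min(\nu_1,\nu_2)/2$, so $H$ fails.

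**Example 6.3.** Let $T(t)=(1-|t|)_+$. For any translate $f$ of $-T(\cdot/b)$, we have $\omega_f(\delta)\le\min(2\delta^2/b,2b)$. Thus $\mathcal J(f)\le4$ for every width $b>0$. Proposition 5.1(ii) therefore applies to
$$f(t)=-\sum_{k\ge1}4^{-k}T((t-t_k)/b_k),$$
where $\{t_k\}$ is dense in $[1,2]$ and $0<b_k\le2^{-k}$.

Given any modulus of continuity $w$, choose the $b_k$ successively so that
$$w(b_k)\le4^{-k}/k,\qquad b_k\sum_{i<k}4^{-i}/b_i\le4^{-k}/3.$$
Then $|f(t_k+b_k)-f(t_k)|\ge4^{-k}/3\ge kw(b_k)/3$. The resulting index has modulus $O(w)$ on no subinterval of $[1,2]$. By contrast, a multivariate extremal index is a ratio of convex functions, and so is locally Lipschitz in the open orthant.

**Example 6.4.** With $t_k=1+2^{-k}$ and $b_k=8^{-k}$, put
$$g(t)=\sum_{k\ge2}k^{-2}T((t-t_k)/b_k).$$
As above, $\mathcal J(-g)<\infty$.

If $2b_k\le\delta\le2^{-k-2}$ and $t\in[t_k+b_k,t_k+\delta]$, then $g(t)=0$, and $D_hg(t)\ge k^{-2}$ for $h=t-t_k$. These ranges of $t$ are disjoint and have length at least $\delta/2$. Hence
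$$\mathcal J(g)\ge\sum_{k\ge2}\frac{(2k-3)\log2}{2k^2}=\infty.$$
For margins as in Proposition 5.1(ii), the function $1/\bar\eta-\epsilon g$ is thus a limiting mean cluster size for all small $\epsilon>0$. The function $1/\bar\eta+\epsilon g$ is one for no $\epsilon>0$.
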